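# The Price of Few Sensor Subsets: Tight Bounds on DAG Size and Acquisition Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Trapeznikov and Saligrama scale adaptive sensor acquisition to many sensors by choosing $t$ sensor subsets and building a directed acyclic graph (DAG) on their $2^t$ unions. We determine how far this reduction can be improved for noiseless binary labels.

Suppose the label of every input is determined by one of $t$ fixed subsets, each of cost at most $k$. Allow expected cost $gk$, where $g\ge 3\log_2t+3$ and $t/g$ exceeds an absolute constant. The number of nodes needed on the hardest instances is then $\exp(\Theta(\log^2(t/g)))$. The upper bound makes no errors, while the lower bound allows error $1/3$. In particular, every DAG of size polynomial in $t$ can be forced to pay $t^{1-o(1)}k$. If some error-free policy always stops at one of the $t$ subsets, the answer becomes $\exp(\Theta(\log^2(t/g)/\log\log(t/g)))$.

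Finally, classifying every input correctly within a hard budget requires budget $\Theta(k\sqrt t)$ on the hardest instances. This is attained by a total Boolean function of $\mathrm{poly}(t)$ unit-cost bits. Our upper bounds concern the existence of policies, not their training time.

## 1 Introduction

A classifier that pays for its measurements must decide which ones to take for each example. Wang, Trapeznikov and Saligrama [1] represent these decisions by a DAG whose nodes are sets of acquired sensors, and they train one decision function per node. With $M$ sensors the full DAG has $2^M$ nodes. For large $M$ they assume that few nodes are active, and they treat this as equivalent to needing few sensor subsets. They select $t$ subsets by crediting each example with its best subset, and then use all $2^t$ unions as nodes.

This leaves two questions. Do few subsets imply few nodes? And what does it cost to find out which subset an example needs? We answer both for noiseless binary labels.

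The assumption of few subsets has two natural readings. A problem is *covered* if one of $t$ subsets of cost at most $k$ determines each label. It is *routed* if, in addition, some error-free policy always stops at one of these subsets. Put $u=t/g$, and assume $g\ge3\log_2t+3$ and that $u$ exceeds an absolute constant. The worst cases are as follows.

| | Covered | Routed |
|---|---|---|
| Nodes needed for expected cost $gk$ | $\exp\Theta(\log^2u)$ | $\exp\Theta(\log^2u/\log\log u)$ |
| Hard budget needed for zero error | $\Theta(k\sqrt t)$ | $k$, by definition |

First, we treat expected cost, the criterion of [1]. At logarithmic overhead the $2^t$ nodes can be reduced to quasi-polynomially many. Under neither reading can they be reduced to polynomially many, even with overhead $t^{0.99}$ and error $1/3$. The lower bounds allow arbitrary sensor sets as nodes, so better subset selection or training cannot avoid them. The covered example has at most $t^3$ sensors. The routed example has independent sensors, but may have exponentially many.

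Next, we treat a budget that must hold on every input. A DAG on unions of the given subsets can need budget $\Omega(tk)$. Acquiring parts of subsets lowers this to $O(k\sqrt t)$, and we construct a function for which no policy does better. All results are asymptotic. They do not bear on the experiments of [1], which use $t=8$.

**Related Work:** The best-subset objective of [1] has reappeared in the feature templates of Huang et al. [2]. Meng et al. [3] study how much of an oracle's advantage a sequential policy recovers. Priced query models compare a policy with the cheapest certificate [4] or with the best policy [5].

Conceptually, the closest size bounds concern a function of $n$ bits with a DNF and a CNF of total size $N$. Such a function has a decision tree with $\exp(O(\log n\log^2N))$ leaves [6], and $\exp(\Omega(\log^2N))$ leaves can be necessary [7]. Those bounds count assignments of values, whereas ours count sets of sensors. One subset may support exponentially many certificates, and one node exponentially many leaves, so neither bound transfers.

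For hard budgets with unit costs, the classical bound $D(f)\le C(f)^2$ of query complexity by certificate complexity gives budget $k^2$ (see [8]). Its standard tight example, an OR of $k$ ANDs of $k$ bits, uses about $k^k$ subsets. It therefore shows an overhead of only $\Omega(\log t/\log\log t)$. The separations in [9–12] do not control the number of certificate supports. We know of no earlier lower bound on the overhead that is polynomial in $t$.

Our proofs borrow several ideas. The upper bounds for covered problems use the fact that opposite certificates conflict [8], halving in the style of [13], and random pivots as in searches for a tournament sink (see [11]). Our first example adds time stamps to the sink function [14]. The information estimate in Section 2.4 is of the kind used in round elimination [15]. The reservation rule in Section 3.2 resembles online matching in expanders [16], and the final encoding into bits is coset coding [17].

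## 2 Size of a DAG over Sufficient Subsets

We begin with an easy case. Suppose a selector sensor names one of $t$ bits, and the named bit is the label. Each input needs only the selector and one bit, and a DAG with $t+2$ nodes acquires exactly these. Here the sensor that identifies the right subset belongs to all subsets. In our examples that information is spread over their overlaps.

### 2.1 Problem Formulation

Sensor $m\in[M]$ has a finite alphabet $\mathcal X_m$ and a cost $c_m>0$. Write $\mathcal X=\prod_m\mathcal X_m$ and $c(s)=\sum_{m\in s}c_m$. The label is $f(x)$, where $f:\mathcal X\to\{0,1\}$, and inputs are drawn from a distribution $\mathcal D$.

A *system* is a family of sensor sets, called nodes, that includes the starting node $\emptyset$. At node $s$, a function of the readings $x_s$ either outputs a label or moves to a node $s'\supsetneq s$. The cost on $x$ is the cost of the last node. The *size* of the system is its number of nodes. It is *exact* if it outputs $f(x)$ for every $x\in\mathcal X$.

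Every deterministic adaptive procedure is a system whose nodes are the sets it holds, because the readings on its current set determine its history.

A set $\sigma$ *suffices* for $x$ if $f(x')=f(x)$ whenever $x'_\sigma=x_\sigma$. Let $\sigma_1,\dots,\sigma_t$ each have cost at most $k$.

- The function $f$ is **$(t,k)$-covered** by these sets if one of them suffices for each $x\in\mathcal X$.
- It is **$(t,k)$-routed** if some exact system stops at one of them on each $x\in\mathcal X$.

Routed functions are covered. For a covered function with Bayes classifiers on the subsets, the best-subset objective of [1] has zero error. Our lower bounds thus apply even when that objective is solved perfectly.

Throughout, $u=t/g$, and $u_0$ is a sufficiently large absolute constant. All implied constants are absolute.

### 2.2 Constructing Policies in a Small DAG

Let $f$ be covered. Given the readings so far, let $P$ be the set of indices $i$ such that some assignment to $\sigma_i$ agrees with these readings and forces $f=1$. Define $Q$ in the same way for $f=0$. Both sets shrink as sensors are read. If $P$ is empty the label is $0$, and if $Q$ is empty it is $1$.

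**Lemma 2.1.** *If $i\in P$ and $j\in Q$, then reading $\sigma_i\cap\sigma_j$ removes $i$ from $P$ or $j$ from $Q$.*

*Proof.* Otherwise an assignment to $\sigma_i$ forcing $1$ and an assignment to $\sigma_j$ forcing $0$ would agree on their overlap. They would then have a common extension. ∎

> **Algorithm 1: Random Elimination**
>
> 1. Repeat $R=\lceil\frac32\log_2t\rceil$ times, stopping as soon as $P$ or $Q$ is empty: draw $i\in P$ and $j\in Q$ independently and uniformly, and acquire $\sigma_i\cup\sigma_j$.
> 2. If both sets are still nonempty, acquire $\sigma_1\cup\dots\cup\sigma_t$.
> 3. Output the label.

Both size lower bounds start from the following observation.

**Lemma 2.2.** *Suppose that under $\mathcal D$ the label is the reading of a binary key sensor $\kappa(x)$, and flipping this reading preserves both $\kappa(x)$ and the probability of $x$. Consider a system with error at most $1/3$ and expected cost at most $gk$. With probability at least $1/4$, it reads the key sensor and pays at most $12gk$.*

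*Proof.* Flipping pairs up the inputs on which the key is not read, and the system errs on one input of each pair. So the key is read with probability at least $1/3$. By Markov's inequality the cost exceeds $12gk$ with probability at most $1/12$. ∎

### 2.3 Analysis

Our first result is that Algorithm 1, applied to suitably merged subsets, has optimal size up to a constant in the exponent.

**Theorem 2.3.** *Let $g\ge1$ and $u=t/g\ge u_0$.*

*(a) If $f$ is $(t,k)$-covered and $g\ge3\log_2t+3$, then for every $\mathcal D$ there is an exact system with expected cost at most $gk$ and size $\exp(O(\log^2u))$. Its nodes are unions of the $\sigma_i$.*

*(b) There are a $(t,3)$-covered function on at most $t^3$ sensors and a distribution, both depending only on $t$, with the following property. Every system with error at most $1/3$ and expected cost at most $3g$ stops at $\exp(\Omega(\log^2u))$ different nodes.*

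In (b), the system must find the last of $t$ players to leave a game. Along the way it must read $\Omega(\log u)$ disjoint comparisons among the latest players, and a fixed cheap node rarely contains that many. The main difficulty is to cover *all* inputs, including inconsistent ones, with only $t$ subsets. Time stamps on triples achieve this.

*Proof of (a).* Fix $x$ and consider one round of Algorithm 1. Say that $i$ *loses to* $j$ if reading $\sigma_i\cap\sigma_j$ would remove $i$ from $P$. Let $\alpha$ be the fraction of pairs in $P\times Q$ for which this holds.

Suppose $i,j$ are drawn, and let $P',Q'$ be the new sets. Then $|P'|$ is at most the number of indices in $P$ that do not lose to $j$. By Lemma 2.1, $|Q'|$ is at most the number of indices in $Q$ to which $i$ loses. These two bounds are independent, so
$$\mathbb E\,|P'||Q'|\le\alpha(1-\alpha)|P||Q|\le|P||Q|/4 .$$
Step 2 is therefore needed with probability at most $t^24^{-R}\le1/t$. The expected cost is at most $(2R+1)k\le(3\log_2t+3)k$. Fix the random choices so that this bound holds on average over $\mathcal D$. The resulting system is exact and has at most $(t+1)^{2R}+1$ nodes.

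Let $t'=\lceil64u^2\rceil$. If $t\le t'$, we are done. Otherwise merge the subsets into $t'$ groups of at most $2t/t'$ subsets each, and apply the construction to the unions of the groups. Since $\log_2t'+1\le5u$, the expected cost is at most $15u\cdot2tk/t'\le gk$. The size is $\exp(O(\log^2u))$. ∎

*Proof of (b).* **The function.** There is a sensor of cost $t^{1-|e|}$ for each $e\subseteq[t]$ with $1\le|e|\le3$. A singleton reports a bit. A pair or triple reports one of its members and a time in $[t]$. Let $\sigma_v=\{e:v\in e\}$, so that $c(\sigma_v)\le3$.

For distinct $v,w$, write $v\to w$ if both of the following hold:

- the pair $\{v,w\}$ reports $v$, with some time $\tau(v,w)$;
- each triple $\{v,w,a\}$ reports either $(v,\tau(v,w))$, or $a$ with a strictly earlier time.

This relation is asymmetric and is determined by the sensors in $\sigma_v\cap\sigma_w$. Call $w$ the *winner* if $v\to w$ for all $v\ne w$. There is at most one winner. Let $f$ be the winner's bit, or $0$ if there is no winner.

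Suppose $a\to v\to w$. By asymmetry the three players are distinct. The first arc requires their triple to name $a$ or $w$, and the second requires it to name $v$ or $a$. So it names $a$, and $\tau(a,v)<\tau(v,w)$.

Times thus increase along directed paths, so some $v$ has no outgoing arc. The readings on $\sigma_v$ show this, which rules out every other winner. They also determine whether $v$ wins, and they include its bit. Hence $\sigma_v$ suffices, and $f$ is $(t,3)$-covered.

**The distribution.** Assign the departure times $1,\dots,t$ to the players in uniformly random order. Each pair or triple reports its earliest member and that member's time. Singletons report independent fair bits. The last player wins, and Lemma 2.2 applies with that player's singleton as the key.

**A successful run reads many disjoint sets of late players.** Let $W_j$ be the set of the last $j$ players, and put $m=\lfloor u^{1/6}\rfloor$. List the sensors in the order they are read, breaking ties by a fixed rule. Keep a counter $j$, initially $m$. When a sensor $e\subseteq W_j$ is read, call it a *step*, and lower the counter to the largest $j'$ with $e\cap W_{j'}=\emptyset$. The steps are pairwise disjoint subsets of $W_m$. If the key is read, the counter ends at $0$.

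Initially and after each step, condition on all singleton bits and on the departure times of the players outside the current $W_j$. This information determines every reading $x_e$ with $e\not\subseteq W_j$. It therefore determines the run up to the next step, including the identity $e$ of that step. The order within $W_j$ remains uniform.

Since $|e|\le3$, each value of $j'+1\in[j]$ has conditional probability at most $3/j$. Hence
$$\mathbb E\,(j'+1)^{-1/2}\le\frac3j\sum_{i=1}^ji^{-1/2}\le\frac6{\sqrt j}\le\frac9{\sqrt{j+1}} .$$
The final bound also holds, with $j'=j$, if no further step occurs. So the counter reaches $0$ within $h$ steps with probability at most $9^h/\sqrt{m+1}$. For $h=\lfloor\frac14\log_9m\rfloor$ and large $u$, this is at most $1/12$.

By Lemma 2.2, with probability at least $1/6$ the last node costs at most $36g$ and contains $h$ pairwise disjoint subsets of $W_m$.

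**A fixed node rarely does so.** Any $n$ specified players all lie in $W_m$ with probability at most $(m/t)^n$. A fixed node $s$ of cost at most $36g$ therefore contains $h$ disjoint subsets of $W_m$ with probability at most
$$\Big(\sum_{e\in s}(m/t)^{|e|}\Big)^h\le\big(m^3c(s)/t\big)^h\le(36/\sqrt u)^h .$$
The system must have at least $\frac16(\sqrt u/36)^h=\exp(\Omega(\log^2u))$ last nodes. ∎

**Polynomial-size systems:** On this example, a system of size $t^{O(1)}$ with error at most $1/3$ has expected cost at least $t\exp(-O(\sqrt{\log t}))$. Acquiring every sensor costs less than $2t$. Yet an exact system of unrestricted size pays at most $4$ on every input: it eliminates all but one player $v$ with $t-1$ pair readings, and then acquires $\sigma_v$. The factor $t^{1-o(1)}$ is thus a loss against an actual policy.

### 2.4 Extension to Routed Problems

One might hope that few nodes suffice once a policy with few *stopping* sets is known to exist. This assumption saves exactly a factor of order $\log\log u$ in the exponent.

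**Theorem 2.4.** *Let $g\ge1$ and $u=t/g\ge u_0$.*

*(a) If $f$ is $(t,k)$-routed and $g\ge3\log_2t+3$, then for every $\mathcal D$ there is an exact system with expected cost at most $gk$ and size $\exp(O(\log^2u/\log\log u))$.*

*(b) There is a $(t,2)$-routed function, depending on $t$ and $g$, with the following property. Under independent uniform readings, every system with error at most $1/3$ and expected cost at most $2g$ has size $\exp(\Omega(\log^2u/\log\log u))$.*

*Proof of (a).* Let $Z_0\subset Z_1\subset\cdots$ be the path of the routing system on $x$, and put $A_j=\{i:Z_j\subseteq\sigma_i\}$. These sets are nonempty and decreasing. We simulate the path in phases, always knowing the current $Z_j$.

A phase begins by drawing $p=\lceil\sqrt{\ln t}\rceil$ independent uniform indices from the current $A_j$. While some drawn index lies in $A_j$, acquire the intersection of the $\sigma_i$ over the drawn indices in $A_j$. This intersection contains $Z_j$, so we can either output the label or compute $Z_{j+1}$ and increase $j$.

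When no drawn index lies in $A_j$, end the phase by acquiring $\sigma_i$ for one drawn $i\in A_{j-1}$. This set contains everything acquired during the phase.

Fix $x$. Let $A$ and $A'$ be the index sets at the start and end of a phase, with $A'=\emptyset$ if the label was output. An index lies in $A'$ only if all $p$ drawn indices leave the chain $(A_j)$ strictly before it. Ordering $A$ by leaving time gives
$$\mathbb E|A'|\le\sum_{a=0}^{|A|-1}(a/|A|)^p\le|A|/(p+1).$$
After $R=\lceil2\ln t/\ln(p+1)\rceil$ phases, the simulation is unfinished with probability at most $1/t$. In that case acquire all the subsets. The expected cost is at most $(R+1)k\le(3\log_2t+3)k$.

Apart from this fallback, each node is a union of at most $R$ subsets and at most one intersection of at most $p$ subsets. The size is therefore at most $(t+1)^{R+p}+1=\exp(O(\log^2t/\log\log t))$.

Now fix the random choices and merge subsets as in Theorem 2.3(a). Merging preserves routing, since the routing system can finish by acquiring the rest of a group. ∎

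*Proof of (b).* **The function.** Put
$$\Lambda=\ln u,\qquad b=\lceil\Lambda^6\rceil,\qquad L=\lfloor\Lambda/(4\ln b)\rfloor,$$
so that $b^L\le u^{1/4}$. For $l\in[L]$, level $l$ has one sensor for each list in $[t]^{n_l}$, where $n_l=b^{L-l}$. The sensors of level $l$ have equal costs, with total $t/(Ln_l)$.

A root sensor of cost $1$ reports a list $U_1$ of level $1$. For $l<L$, view each list of level $l$ as $b$ consecutive blocks of equal length. Its sensor reports a number in $[b]$, and $U_{l+1}$ is the block of $U_l$ selected by the sensor $U_l$. Sensors of level $L$ report bits. The label is the bit reported by $U_L$.

Let $\sigma_v$ consist of the root and all lists in which $v$ occurs. It contains at most a fraction $n_l/t$ of level $l$, so $c(\sigma_v)\le2$. If $U_L=(v)$, the whole chain lies in $\sigma_v$. Following the chain and then completing $\sigma_v$ shows that $f$ is $(t,2)$-routed.

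**Setup.** Take a system as in the statement, of size $K$. We may assume $\ln K\le\Lambda^2$. Delete all nodes of cost above $24g$, stopping instead of entering them. By Lemma 2.2, the system still reads $U_L$ with probability at least $1/4$. Each remaining node contains at most a fraction
$$24gLn_l/t\le\rho:=u^{-1/2}$$
of level $l$.

Generate the input as follows. Draw a uniform table of readings. Then overwrite the root with a fresh uniform $U_1$, and successively overwrite the reading of each $U_l$ with a fresh uniform value $a_l$. The resulting input is uniform. Fix a table for which $U_L$ is still read with probability at least $1/4$, and let $N$ be the last node of the run.

Define *run $l$* by overwriting only the root and the readings of $U_1,\dots,U_{l-1}$. Let $N_l$ be its first node that contains $U_l$, or its last node if none does. The tuple $N_{\le l}=(N_1,\dots,N_l)$ is a function of $U_1,a_1,\dots,a_{l-1}$.

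**Nodes reveal little about the next list.** Let $l<L$. The blocks of $U_l$ are independent, and $a_l$ is independent of $(U_l,N_{\le l})$. Thus
$$I(N_{\le l};U_{l+1})\le\frac1b\sum_{a=1}^bI(N_{\le l};\text{block }a\text{ of }U_l)\le\frac{I(N_{\le l};U_l)}b\le\frac{L\ln K}b .$$
By Pinsker's inequality,
$$(N_{\le l},U_{l+1})\text{ is within total variation }\xi:=\Lambda^{-3/2}\text{ of the product of its marginals.}\tag{1}$$

Let $E_l$ be the event that $N_l$ contains one of $U_{l+1},\dots,U_L$. These lists are uniform and are generated from $U_{l+1}$ with fresh randomness. So (1) gives $\Pr(E_l)\le\zeta:=\xi+L\rho$. The event $E_L$ is empty.

Outside $E_l$, the nodes preceding $N_l$ in run $l$ contain none of $U_l,\dots,U_L$. The true run therefore also reaches $N_l$, and $N_l\subseteq N$. If moreover $U_l\notin N_l$, the true run stops there without reading $U_L$. Hence
$$\Pr(U_l\in N_l)\ge1/4-\zeta .$$

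**The last node contains many nearly independent lists.** For each $l$, use fresh randomness to draw $V_l$ from the conditional law of $U_l$ given $N_{\le l}$. Then $(N_{\le l},V_l)$ has the same law as $(N_{\le l},U_l)$. For large $u$,
$$\Pr(V_l\in N)\ge\Pr(V_l\in N_l)-\Pr(E_l)\ge1/4-2\zeta\ge1/5 .$$
So with probability at least $1/10$, the node $N$ contains at least $L/10$ of the $V_l$.

Given $N_{\le l}$, the tuple $(V_1,\dots,V_l)$ is independent of $V_{l+1}$. Also, $(N_{\le l},V_{l+1})$ has the law described in (1). By induction, $(V_1,\dots,V_L)$ is within total variation $L\xi$ of a tuple of independent uniform lists.

For independent lists, a fixed node contains at least $L/10$ of them with probability at most $2^L\rho^{L/10}$. Consequently
$$K\,2^L\rho^{L/10}\ge1/10-L\xi\ge1/20 .$$
This gives $\ln K\ge L\Lambda/20-L\ln2-\ln20=\Omega(\Lambda^2/\ln\Lambda)$. ∎

## 3 Adaptive Sensor Acquisition under a Hard Budget

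We now require an exact system to respect its budget on every input, and we place no limit on its size.

Unions of the given subsets perform poorly here. In the example of Theorem 2.3(b), whenever a system acquires $\sigma_v$, an adversary can assign $v$ the next departure time. The winner's bit then stays unread until all $t$ subsets have been acquired, at cost at least $t=tk/3$. General systems save a factor of order $\sqrt t$ in the worst case, and no more.

**Theorem 3.1.** *(a) Every $(t,k)$-covered function has an exact system of cost at most $2\sqrt{2t}\,k$ on every input.*

*(b) Let $t=256q^2$, where $q\ge2$ is a power of two. For some $k$ there is a $(t,k)$-covered function $f:\{0,1\}^M\to\{0,1\}$, with unit costs and $M=O(t^6\log t)$, on which every exact system pays at least $2^{-38}\sqrt t\,k$ for some input.*

Repeating subsets extends (b) to all large $t$, with half the constant. We have not optimized constants.

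*Proof of (a).* Put $h=\sqrt{2t}$. While $P$ and $Q$ are nonempty, take one of two kinds of step.

If the unread part of $\sigma_i\cap\sigma_j$ costs at most $k/h$ for some $i\in P$ and $j\in Q$, acquire it. By Lemma 2.1 this happens at most $2t$ times.

Otherwise acquire $\sigma_i$ for any $i\in P$. This lowers the unread cost of every $\sigma_j$ with $j\in Q$ by more than $k/h$. An index that is in $Q$ at the start of the last such step was in $Q$ for all earlier ones, so there are fewer than $h$ such steps.

The total cost is at most $2tk/h+hk=2\sqrt{2t}\,k$. ∎

The rest of this section proves (b). Some subsets belong to *candidates*, and the label is $1$ if a candidate wins. The others belong to *referees*, who can certify that nobody wins. An adversary can satisfy a referee by writing that referee's name on the sensors it inspects. A sensor holds only one name per labeling, so some referee is always left to give a certificate when one is needed. However, a deterministic system cannot find that referee cheaply.

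### 3.1 Constructing the Sensor Subsets

We first use a large alphabet. Let $F$ be the field with $t$ elements, and fix $H\subset F$ with $|H|=t/q$. The sensors are the polynomials of degree at most $3$ over $F$. They form a set $\Omega$ of size $t^4$, with uniform measure $\mu$. For $a\in F$ let
$$\sigma_a=\{z\in\Omega:z(a)\in H\}.$$
These sets have measure $1/q$, and any four are independent. Declare $96q^2$ elements of $F$ to be candidates and the other $160q^2$ to be referees. For a pair $e=\{v,w\}$ of candidates, put $\sigma_e=\sigma_v\cap\sigma_w$.

Sensor $z$ reports a label $\ell(z)$, together with a label $\ell_e(z)$ for every pair $e$ of candidates. All these labels lie in $F\cup\{\bot\}$. Candidate $v$ has a *main context* $(\sigma_v,\ell)$, and a *pair context* $(\sigma_e,\ell_e)$ for each $e\ni v$. Referee $r$ *accepts* $v$ in the context $(U,\lambda)$ if
$$\mu\big(\lambda\in\{v,r\}\mid U\cap\sigma_r\big)\ge3/4 .$$
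A candidate *wins* if every referee accepts it in each of its contexts. Let $f=1$ exactly when some candidate wins.

**Lemma 3.2.** *In any probability space, let $E_1,\dots,E_n$ be pairwise independent events of probability $p\in(0,1)$, and let $\Pr(A)=\beta$. Then $\sum_i(\Pr(A\mid E_i)-\beta)^2\le\beta/p$.*

*Proof.* Apply Bessel's inequality to $\mathbf 1_A$ and the orthonormal functions $(\mathbf 1_{E_i}-p)/\sqrt{p(1-p)}$. ∎

Inside $\Omega$, $\sigma_v$ or $\sigma_e$, the referees' sets are pairwise independent with relative measure $1/q$. So Lemma 3.2 applies in each of these spaces.

If $r$ accepts $v$ in $(U,\lambda)$, then at least one of the following holds:
$$\mu(\lambda=v\mid U\cap\sigma_r)\ge5/8,\tag{2}$$
$$\mu(\lambda=r\mid U\cap\sigma_r)\ge1/8.\tag{3}$$

**Lemma 3.3.** *Suppose $\beta=\mu(\lambda=v\mid U)\le1/2$ in a context $(U,\lambda)$ of $v$. Then at most $64\beta q$ referees satisfy (2), and at most $40q$ accept $v$ in this context.*

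*Proof.* The first bound follows from Lemma 3.2, since (2) is a deviation of at least $1/8$. The sets $\{\lambda=r\}$ are disjoint, and (3) gives such a set relative measure at least $1/(8q)$ in $U$. So at most $8q$ referees satisfy (3). ∎

**Lemma 3.4.** *For every input, one of the $t$ sets $\sigma_a$ suffices.*

*Proof.* Say that $v$ *holds* a pair $e\ni v$ if $\mu(\ell_e=v\mid\sigma_e)>1/2$. At most one member holds each pair.

Suppose first that some $v$ holds all its pairs. By Lemma 3.3, each other candidate $w$ is rejected by some referee in the context of the pair $\{v,w\}$. These rejections are visible within $\sigma_v$, as are all tests of $v$. So $\sigma_v$ suffices.

Otherwise choose for each $v$ a pair $e(v)\ni v$ that it does not hold. Put $\beta_v=\mu(\ell=v\mid\sigma_v)$. The sets $\{\ell=v\}$ are disjoint, so $\sum_v\beta_v\le q$. Remove the following referees.

1. Those with $\mu(\ell=r)\ge1/(8q^2)$. There are at most $8q^2$.
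2. Those satisfying (2) in the main context of some $v$ with $\beta_v\le1/2$. There are at most $\sum_v64\beta_vq\le64q^2$.
3. Those accepting some $v$ with $\beta_v>1/2$ in the context of $e(v)$. There are fewer than $2q$ such candidates, so at most $80q^2$ such referees.

At most $152q^2$ referees are removed, so some referee $r$ remains. It rejects each $v$ with $\beta_v>1/2$ in the context of $e(v)$. It rejects every other $v$ in the main context, where both (2) and (3) fail. All these rejections are visible within $\sigma_r$, so $\sigma_r$ suffices. ∎

### 3.2 Constructing the Adversary

The adversary answers sensor requests one at a time. Let $U$ be $\Omega$ or one of the sets $\sigma_e$. Call a referee $r$ *active in $U$* once at least $1/16$ of $U\cap\sigma_r$ has been read. The *reservation rule* in $U$ labels a newly requested $z\in U$ with an already active referee whose set contains $z$. If there is none, it uses $\bot$.

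Put $\eta=2^{-14}$ and $\varepsilon=2^{-32}$. Both $|U\cap\sigma_r|/16$ and $\eta|U|$ are integers.

**Lemma 3.5.** *Suppose the reservation rule has been used in $U$, and at most a fraction $\eta$ of $U$ has been read. Then for every referee $r$, at most $1/8$ of $U\cap\sigma_r$ has been read and given a label other than $r$.*

*Proof.* Apply Lemma 3.2 to the set of read sensors. Each active referee contributes a deviation of at least $1/32$, so at most $1024\eta q=q/16$ referees are active.

Before $r$ becomes active, at most $1/16$ of $U\cap\sigma_r$ is read. Afterwards, a sensor of $U\cap\sigma_r$ gets another label only if it lies in the set of another active referee. Each such set covers a fraction $1/q$ of $U\cap\sigma_r$, for a total of at most $1/16$. ∎

**Lemma 3.6.** *An adversary can answer any $\varepsilon|\Omega|$ adaptive requests so that both values of $f$ remain possible.*

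*Proof.* For $\ell$, use the reservation rule in $\Omega$. For $\ell_e$, use the rule in $\sigma_e$ until exactly a fraction $\eta$ of $\sigma_e$ has been read. At that moment *settle* $e$: if neither member has been discarded, discard both. Pairs that reach the threshold together are settled one at a time.

After $e$ is settled, label further sensors of $\sigma_e$ under $\ell_e$ with the undiscarded member of $e$, if there is one. In all remaining cases use $\bot$. Let $Z$ be the final set of read sensors, so that $\mu(Z)\le\varepsilon$.

**The value 0 is possible.** Give every unread sensor the label $\bot$ in every labeling. Then $\ell$ never names a candidate, and by Lemma 3.3 nobody wins.

**Few candidates are discarded.** The pairs whose settlement caused a discard are disjoint. Their sets $\sigma_e$ are therefore pairwise independent, of measure $q^{-2}$. Each satisfies $\mu(Z\mid\sigma_e)-\mu(Z)\ge\eta/2$. By Lemma 3.2 there are at most $4\varepsilon q^2/\eta^2=q^2/4$ such pairs. So at most $q^2/2$ candidates are discarded.

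**Few candidates are harmed in their main context.** Let $B_r=\{z\in Z\cap\sigma_r:\ell(z)\ne r\}$. By Lemma 3.5, $\mu(B_r\mid\sigma_r)\le1/8$. Call $v$ *spoiled* if $\mu(B_r\mid\sigma_v\cap\sigma_r)>1/4$ for some referee $r=r(v)$. Lemma 3.2, applied inside $\sigma_r$ to the candidates' sets, shows that each referee spoils at most $8q$ candidates.

Suppose that at least $q^2$ candidates are spoiled. Sum the indicators of $\sigma_v\cap\sigma_{r(v)}$ over exactly $q^2$ of them, and call the sum $\Phi$. Four-wise independence gives
$$\mathbb E\,\Phi^2\le q^2\big(q^{-2}+8q\cdot q^{-3}+q^2\cdot q^{-4}\big)=10 .$$
On the other hand, $\mathbb E[\Phi\mathbf 1_Z]>1/4$. The Cauchy–Schwarz inequality then gives $1/16<10\varepsilon$, which is false. So fewer than $q^2$ candidates are spoiled.

**The value 1 is possible.** Choose a candidate $v$ that is neither discarded nor spoiled. Give every unread sensor the label $v$ in every labeling. Since $v$ is not spoiled, every referee accepts it in its main context.

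Now take a pair $e\ni v$ and a referee $r$. If $e$ was settled, then $v$ was its only undiscarded member from that moment on. So on $\sigma_e\cap\sigma_r$, labels of $\ell_e$ outside $\{v,r\}$ were assigned only by the reservation rule. By Lemma 3.5 they occupy at most $1/8$ of this set. Thus $r$ accepts, and $v$ wins. ∎

*Proof of Theorem 3.1(b).* It remains to replace each sensor by bits. Map $\{0,1\}^d$ onto the sensor alphabet, with $d=O(t^2\log t)$. By the Gilbert–Varshamov bound [18], there is a binary linear code of dimension $d$, length $n=O(d)$ and minimum distance greater than $n/4$. Let $G$ be its $d\times n$ generator matrix. Replace each sensor by a block $y\in\mathbb F_2^n$ that represents the value $Gy$.

By Lemma 3.4, the resulting function is $(t,k)$-covered with $k=n|\Omega|/q$. It has $M=n|\Omega|=O(t^6\log t)$ bits.

If at most $n/4$ bits of a block are fixed, the remaining columns of $G$ have rank $d$. Otherwise a nonzero codeword would be supported on the fixed positions. So every sensor value is still attainable.

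The adversary answers the first $\lfloor n/4\rfloor$ requests in each block arbitrarily. On the next request in that block, it obtains a value from Lemma 3.6 and completes the block to represent that value. After at most $\varepsilon n|\Omega|/4$ bit requests, it has committed to at most $\varepsilon|\Omega|$ sensor values, so both values of $f$ remain possible. Every exact system therefore pays, on some input, at least
$$\varepsilon n|\Omega|/4=2^{-34}qk=2^{-38}\sqrt t\,k .\qquad∎$$

**The role of exactness:** Under a fixed distribution, error $\delta$ is attainable with hard budget $O(k\log(t/\delta))$. It suffices to run Step 1 of Algorithm 1 for $\lceil\log_4(t^2/\delta)\rceil$ rounds and fix its random choices. The factor $\sqrt t$ is therefore the cost of guaranteeing both the budget and the correct label on every input.

## References

[1] J. Wang, K. Trapeznikov, V. Saligrama. Efficient learning by directed acyclic graph for resource constrained prediction. *NIPS*, 2015. arXiv:1510.07609.

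[2] H.-T. Huang, D. Dinh, J. B. Oliva. Information templates: a new paradigm for intelligent active feature acquisition. arXiv:2508.18380, 2025.

[3] Y. Meng, Z. Ding, R. L. Grossman, Y. Chen. Active feature acquisition by distilling an oracle teacher. arXiv:2611.26598, 2026.

[4] M. Charikar, R. Fagin, V. Guruswami, J. Kleinberg, P. Raghavan, A. Sahai. Query strategies for priced information. *J. Comput. Syst. Sci.*, 2002.

[5] A. Deshpande, L. Hellerstein, D. Kletenik. Approximation algorithms for stochastic Boolean function evaluation and stochastic submodular set cover. *SODA*, 2014.

[6] A. Ehrenfeucht, D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 1989.

[7] S. Jukna, A. Razborov, P. Savický, I. Wegener. On P versus NP ∩ co-NP for decision trees and read-once branching programs. *Comput. Complexity*, 1999.

[8] H. Buhrman, R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theor. Comput. Sci.*, 2002.

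[9] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *FOCS*, 2015.

[10] A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, J. Smotrovs. Separations in query complexity based on pointer functions. *J. ACM*, 2017.

[11] A. Ambainis, J. Iraids, M. Kokainis. Near-optimal separations of certificate complexity from randomized and quantum query complexity. arXiv:2609.11664, 2026.

[12] S. Ben-David, R. Kothari. Randomized query complexity can beat certificate complexity. arXiv:2609.15063, 2026.

[13] A. Aho, J. Ullman, M. Yannakakis. On notions of information transfer in VLSI circuits. *STOC*, 1983.

[14] A. Chattopadhyay, N. Mande, S. Sherif. The log-approximate-rank conjecture is false. *STOC*, 2019.

[15] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. *J. Comput. Syst. Sci.*, 1998.

[16] P. Feldman, J. Friedman, N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.

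[17] L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Lab. Tech. J.*, 1984.

[18] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
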